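# Sign-Rank vs. Randomized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatami, Hosseini and Lovett showed that a function of two $n$-bit inputs can have sign-rank 3 and randomized communication complexity $\Omega(n)$. We determine how far this separation can be pushed at every sign-rank. For all $n,d\ge2$, the largest bounded-error randomized communication complexity of a function of sign-rank at most $d$ is
$$\frac{d-2}{d-1}\,n\pm O(\log n),$$
where the implied constant is absolute. For fixed $d$, the lower bound is attained by an explicit function.

In the quantum model with shared entanglement, the answer is half of this. For fixed $d\ge3$ and fixed approximation factor, we also find the largest approximate rank up to a factor $O(n)$.

In connection with learning theory, we show that the least discrepancy, and the least margin, at sign-rank 4 is $\Theta(2^{-n/3})$. The least discrepancy at sign-rank 5 and above is not determined here.

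**Key words and phrases:** communication complexity, sign-rank, discrepancy, approximate rank

## 1 Introduction

A matrix $A$ with entries in $\{-1,1\}$ has *sign-rank* at most $d$ if there are vectors $u_x,v_y\in\mathbb R^d$ with $A_{x,y}\langle u_x,v_y\rangle>0$ for all $x,y$. Its *discrepancy* is
$$\mathrm{Disc}(A)=\min_\mu\max_{S,T}\Big|\sum_{x\in S,\,y\in T}\mu(x,y)A_{x,y}\Big|,$$
where $\mu$ ranges over probability distributions on the entries.

We call $f:\{0,1\}^n\times\{0,1\}^n\to\{-1,1\}$ an *$n$-bit function* and identify it with its matrix. We write $R_\epsilon(f)$ for its public-coin randomized communication complexity with error $\epsilon$, and $R(f)=R_{1/3}(f)$.

Hatami, Hosseini and Lovett [6] asked whether low sign-rank guarantees an efficient randomized protocol, and proved that it does not. Their theorem leaves open whether low sign-rank saves any communication over sending an entire input.

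**Problem 1.1.** How large can $R(f)$ be for an $n$-bit function of sign-rank at most $d$?

The following bounds were known. We translate discrepancy into communication by the inequality $R(f)\ge2\log(1/\mathrm{Disc}(f))-O(1)$ of [10].

- Sign-rank 2 implies $R(f)=O(\log n)$ [6, 16]. Greater-than shows that this is tight [21].
- The function of [6] has sign-rank 3 and discrepancy $O(n2^{-n/8})$, so it needs $n/4-O(\log n)$ bits.
- Ahmed, Cheung, Hatami and Sareen [1] lowered the discrepancy at sign-rank 3 to $O(n^{3/2}2^{-n/6})$, which gives $n/3-O(\log n)$ bits.

For $d\ge3$ we know of no earlier upper bound of the form $(1-\Omega(1))n$. Our main result solves Problem 1.1 for all $d$.

**Theorem 1.2** (Main Theorem)**.** *For all $n,d\ge2$, the maximum of $R(f)$ over $n$-bit functions of sign-rank at most $d$ is*
$$\frac{d-2}{d-1}\,n\pm O(\log n).$$
*The implied constant does not depend on $d$.*

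Thus points and half-planes need about $n/2$ bits in the worst case, and points and half-spaces in $\mathbb R^3$ need about $2n/3$. The case $d=2$ shows that no smaller error term holds uniformly in $d$. By Newman's theorem [15], the statement also holds for private coins.

The hard functions are as follows. Let $d\ge3$ and $q\ge1$ be integers, and put $L=2(d-1)q$. Alice holds $(x,a)$ and Bob holds $(y,b)$, where $x,y\in[q]^{d-2}$ and $a,b\in[L]$. Define
$$F_{d,q}\big((x,a),(y,b)\big)=\operatorname{sign}\Big(\langle x,y\rangle+q(a-b)-\tfrac12\Big).\tag{1.1}$$
This matrix has $2(d-1)q^{d-1}$ rows and columns, and sign-rank at most $d$. For fixed $d$ it needs $\frac{d-2}{d-1}n-O_d(1)$ bits, where $n$ is its input length. When $d$ grows with $n$, we use a random submatrix.

### 1.1 Connections to learning theory

The *margin* $\mathrm m(A)$ is the supremum of $\min_{x,y}A_{x,y}\langle u_x,v_y\rangle$ over unit vectors in any dimension. It lies between $\mathrm{Disc}(A)$ and $8\,\mathrm{Disc}(A)$ [9]. We determine how small it can be for half-spaces in $\mathbb R^3$.

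**Theorem 1.3.** *The least discrepancy, and the least margin, of an $n$-bit function of sign-rank at most 4 is $\Theta(2^{-n/3})$.*

For $d=3$ the same estimates give the exponent $1/4$.

Beyond $d=4$, extra dimensions do not help as long as the configuration is evenly spread. Suppose that unit vectors represent an $N\times N$ matrix $A$, and put $\eta=N^{-1/3}$. Suppose also that each row has $O(\eta N)$ entries with $|\langle u_x,v_y\rangle|<\eta$. Start from the matrix $\langle u_x,v_y\rangle/\eta$ and add $A_{x,y}$ at those entries. The result has the signs of $A$, entries of absolute value at least 1, and factorization norm $O(1/\eta+\sqrt{\eta N})$. By (F5) in Section 2, $\mathrm m(A)=\Omega(N^{-1/3})$.

**Question 1.4.** Is there a family of $N\times N$ matrices of sign-rank 5 with margin $o(N^{-1/3})$?

### 1.2 Connections to other communication models

Paturi and Simon [17] showed that the unbounded-error complexity $\mathrm{UPP}(f)$ lies between $\log d$ and $\log d+2$, where $d$ is the sign-rank of $f$. Theorem 1.2 therefore gives the rate at which unbounded-error protocols convert into bounded-error ones.

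**Corollary 1.5.** *Let $c\ge3$ be an integer. Every $n$-bit function with $\mathrm{UPP}(f)\le c$ has $R(f)\le(1-2^{-c})n+O(\log n)$. Some such function has $R(f)\ge(1-8\cdot2^{-c})n-O(\log n)$.*

Let $Q^*(f)$ be the number of qubits needed to compute $f$ with error $1/3$ when the players share entanglement. In the worst case, they gain only the factor 2 supplied by superdense coding.

**Corollary 1.6.** *For all $n,d\ge2$, the maximum of $Q^*(f)$ over $n$-bit functions of sign-rank at most $d$ is $\frac{d-2}{2(d-1)}n\pm O(\log n)$.*

At sign-rank 4 we obtain the whole trade-off between communication and advantage.

**Corollary 1.7.** *For $0<\epsilon\le1/6$, the maximum of $R_{1/2-\epsilon}(f)$ over $n$-bit functions of sign-rank at most 4 is $\max\{0,\ 2n/3-2\log(1/\epsilon)\}\pm O(\log n)$.*

### 1.3 Implications regarding approximate rank

A real matrix $B$ is an *$\alpha$-approximation* of $A$ if $1\le A_{x,y}B_{x,y}\le\alpha$ for all $x,y$. The least rank of such a matrix is $\mathbf{rk}^\alpha(A)$. For constant $\alpha$, [6, Corollary 1.8] gives a function of sign-rank 3 with $\mathbf{rk}^\alpha(f)=\Omega(2^{n/4}/n^2)$. We find the optimal exponent for each $d$.

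**Corollary 1.8.** *Fix $d\ge3$ and $\alpha>1$. The maximum of $\mathbf{rk}^\alpha(f)$ over $n$-bit functions of sign-rank at most $d$ is $\Omega\big(2^{\frac{d-2}{d-1}n}\big)$ and $O\big(n\,2^{\frac{d-2}{d-1}n}\big)$.*

### 1.4 Related work

Sherstov [19] constructed functions with sign-rank $O(n)$ and discrepancy $2^{-\Omega(n)}$, and [6] reduced the sign-rank to 3.

The work closest to ours is [1], which studies the inequality $x_1y_1+y_2\ge x_2$. The function (1.1) is a higher-dimensional version in which the additive terms are restricted to multiples of $q$. As in [1, 6], we analyze entries near the decision boundary by Fourier methods. Our filtering of low frequencies is related in spirit to the finite differencing that Chazelle, Matoušek and Sharir [3] use in geometric discrepancy.

The paper [1] also proves that $N$ points and $N$ half-planes always have discrepancy $\Omega(N^{-1/4}/\log N)$, by combining results of Matoušek [12] and of Matoušek, Nikolov and Talwar [13]. That argument extends to any fixed dimension and gives our upper bound on the factorization norm up to logarithmic factors. It does not supply a bounded-error protocol of the cost in Theorem 1.2.

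Our protocol runs on a partition tree in the sense of Matoušek [11]. Such partitions have been used for one-way protocols under the uniform distribution on a point set [7]. We need explicit dependence on $d$, so we prove the partition lemma from its standard ingredients: bottom-vertex triangulation [5], backwards analysis [18] and reweighting [4, 11].

### 1.5 Proof overview

For the rest of the paper, $d\ge3$ unless stated otherwise, and
$$D=d-1,\qquad \kappa=1-\frac1D=\frac{d-2}{d-1}.$$
Let $\gamma_2$ be the factorization norm, defined in Section 2. Let $\gamma_2^\alpha(A)$ be its minimum over the $\alpha$-approximations of $A$.

**Theorem 1.9** (Main result; technical version)**.** *Let $d\ge3$, $n\ge2$, $q\ge1$ and $\alpha\ge1$. All constants below are absolute.*

1. *Every $n$-bit function of sign-rank at most $d$ has $R(f)\le\kappa n+O(\log n)$ and $\gamma_2(f)=O(d\,2^{\kappa n/2})$.*
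2. *For a constant $c>0$, we have $\gamma_2^\alpha(F_{d,q})=\Omega\big((cq/\alpha)^{(d-2)/2}\big)$. If $d\le4$, then $\gamma_2^\alpha(F_{d,q})=\Omega(q^{(d-2)/2})$.*
3. *Some $n$-bit function of sign-rank at most $d$ has $\gamma_2^\alpha(f)=\Omega\big(2^{\kappa n/2}/(\alpha n)^2\big)$.*

**Step 1: the protocol.** Bob's inputs can be divided into $2^k$ parts so that Alice's hyperplane splits only about $2^{\kappa k}$ of them. If Bob's part is split, a hash of about $\kappa k$ bits identifies it, and the players continue inside that part. Otherwise Bob must send its full $k$-bit name, but then Alice knows the answer.

We take $k$ to be a $\kappa$ fraction of the remaining input length. The full name is then always affordable, and there are few rounds. Alice keeps a list of candidates, so that hashing errors do not accumulate.

**Step 2: the lower bound.** We weight the entries of (1.1) by a band-limited function of their signed distance to the boundary. At frequency $\theta$, the large sieve bounds the spectral norm by $(2q/|\theta|)^{(d-2)/2}$. The change of sign at the boundary contributes a factor $|\theta|$, which cancels the singularity at $\theta=0$ precisely when $d\le4$.

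For larger $d$ we delete the low frequencies. This introduces wrong signs, but their total weight is small enough for a bounded-error lower bound.

**Step 3: uniformity in $d$.** Step 2 loses a factor exponential in $d$. We compensate by enlarging $q$ and then sampling $2^n$ rows and columns.

**Paper organization.** Section 2 lists the facts that we cite. Section 3 proves the upper bounds in Theorem 1.9, and Section 4 proves the lower bounds. Section 5 deduces the other statements.

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $\log=\log_2$ and $\mathbf e(\theta)=e^{2\pi i\theta}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The spectral and trace norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_{\rm tr}$. The output of a classical protocol is determined by its transcript and its public coins.

**Factorization norm.** The norm $\gamma_2(B)$ is the minimum of $\max_{x,y}\|u_x\|_2\|v_y\|_2$ over all representations $B_{x,y}=\langle u_x,v_y\rangle$. We use the following standard facts; see [8].

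- **(F1)** $\gamma_2(B)$ is the maximum trace norm of $\big(\sqrt{\nu(x)p(y)}\,B_{x,y}\big)_{x,y}$ over distributions $\nu$ and $p$. In particular, $N\times N$ matrices satisfy $\sum_{x,y}B_{x,y}\Psi_{x,y}\le N\gamma_2(B)\|\Psi\|$.
- **(F2)** $\gamma_2(B)\le\sqrt{\operatorname{rank}B}\cdot\max_{x,y}|B_{x,y}|$.
- **(F3)** (Grothendieck.) If $\gamma_2(B)\le1/2$, then $B$ is a convex combination of rank-one sign matrices.
- **(F4)** (Johnson–Lindenstrauss.) For $0<\delta<1$, an $n$-bit function $f$ is entrywise within $\delta$ of a matrix of rank $O(n\gamma_2(f)^2/\delta^2)$.
- **(F5)** $1/\mathrm m(A)=\inf_\alpha\gamma_2^\alpha(A)\le\gamma_2(A)$.

Linial and Shraibman [10] proved that, for $\alpha=1/(1-2\epsilon)$,
$$R_\epsilon(f)\ge2\log\frac{\gamma_2^\alpha(f)}{\alpha},\qquad\text{and that}\qquad Q^*(f)\ge\log\gamma_2^3(f)-O(1).\tag{2.1}$$

**Fourier analysis.** Our convention is $\phi(s)=\int\widehat\phi(\theta)\mathbf e(\theta s)\,d\theta$. The large sieve [14] states that if the reals $\beta_j$ are $\delta$-separated modulo 1, then for all complex $c_1,\dots,c_q$,
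$$\sum_j\Big|\sum_{m=1}^qc_m\mathbf e(m\beta_j)\Big|^2\le(q+\delta^{-1})\sum_{m=1}^q|c_m|^2.\tag{2.2}$$

**Probability.** Let $X_i$ be independent random positive semidefinite $m\times m$ matrices with $\|X_i\|\le\lambda$. The matrix Chernoff bound [20, Theorem 5.1.1] gives
$$\mathbb E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+\lambda\ln m.\tag{2.3}$$

## 3 A protocol for sign-rank $d$

Let $A$ have sign-rank at most $d$. After a generic rotation, every column vector has a nonzero last coordinate, and we divide the vector by that coordinate. This negates some columns, which leaves $\gamma_2$ unchanged and costs a protocol one extra bit. We may therefore assume that
$$A_{x,y}=\operatorname{sign}h_x(z_y),\qquad h_x(z_y)\ne0,$$
for points $z_y\in\mathbb R^D$ and affine functions $h_x$. A row *splits* a set of columns if it takes both signs on that set.

### 3.1 Partitioning the columns

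**Lemma 3.1.** *Let $\nu$ and $p$ be distributions on the rows and the columns, and let $M\ge1$ be real. The columns can be partitioned into at most $M$ classes so that, for independent $x\sim\nu$ and $y\sim p$,*
$$\Pr[x\text{ splits the class of }y]\le4d^2M^{-1/D}.$$

*Proof.* If $M<(4d)^D$, the bound exceeds 1 and one class suffices. Otherwise put $t=\lfloor M^{1/D}/4\rfloor\ge d$.

Enclose the points in the interior of a simplex $\Delta$. Consider the hyperplanes $\{h_x=0\}$ together with the $d$ facet hyperplanes of $\Delta$. After a perturbation, any $D$ of them meet in a single point, called a vertex, and no $D+1$ of them meet. Perturb the points $z_y$ so that none lies in the affine hull of $D$ vertices. Fix a linear height function that takes distinct values on the vertices.

A set $S$ of row hyperplanes cuts $\Delta$ into polytopes. Triangulate their faces in order of increasing dimension, by coning each face from its lowest vertex. Let $T(S)$ be the resulting set of $D$-dimensional simplices. Its members are the convex hulls of the lowest vertices of the faces in a flag $F_0\subset\dots\subset F_D$, taken over the flags for which those $d$ vertices are distinct. Each $z_y$ is interior to exactly one member. A vertex starts at most $2^DD!$ flags, so
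$$|T(S)|\le\binom{|S|+d}{D}2^DD!\le\big(2(|S|+d)\big)^D.\tag{3.1}$$

We claim that if $h\in S$ contains no vertex of $\sigma\in T(S)$, then $\sigma\in T(S\setminus\{h\})$. Deleting $h$ turns the flag of $\sigma$ into a flag of faces $F_i'\supseteq F_i$ of the same dimensions. The faces $F_i$ and $F_i'$ agree near the lowest vertex of $F_i$. That vertex is thus locally lowest in $F_i'$, and by convexity it is lowest. This proves the claim.

Draw $x_1,\dots,x_{t+1}$ independently from $\nu$. Classify the columns by the triangulation given by the first $t$ rows. By (3.1) there are at most $(4t)^D\le M$ classes.

Fix $y$, and let $\sigma$ be the simplex containing $z_y$ in the triangulation given by all $t+1$ rows. Call an index $i$ *essential* if $\sigma$ disappears when the $i$th sample is deleted. By the claim, the corresponding hyperplane passes through a vertex of $\sigma$, and it occurs only once in the sample. Hence at most $dD$ indices are essential.

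If $x_{t+1}$ splits the class of $y$, then inserting it changes the simplex containing $z_y$, so $t+1$ is essential. By symmetry this has probability at most $dD/(t+1)\le4d^2M^{-1/D}$. Now average over $y\sim p$ and fix the best $x_1,\dots,x_t$. □

Lemma 3.1 already gives the bound on $\gamma_2$ in Theorem 1.9(1). Fix $\nu$ and $p$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the weighted matrix in (F1). Replacing each column of $A$ by a representative of its class gives a matrix of rank at most $M$. For every integer $M\ge1$ it follows that
$$\sum_{i>M}\sigma_i^2\le16d^2M^{-1/D},\qquad\text{and hence}\qquad\sum_{M<i\le2M}\sigma_i\le4dM^{\kappa/2}.$$
Sum over $M=1,2,4,\dots,2^{n-1}$. Since $\sigma_1\le1$ and $\kappa\ge1/2$, we get $\gamma_2(A)\lesssim d\,2^{\kappa n/2}$.

The protocol needs a partition that is good for every row.

**Lemma 3.2.** *Let $m,k$ be integers with $m/2\le k\le m$, and let $Y$ be a set of at most $2^m$ columns. Then $Y$ has a partition into at most $2^k$ parts, each of size at most $2^{m-k}$, such that every row splits at most $50d^22^{\kappa k}$ parts.*

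*Proof.* Put $s=2^{m-k}$ and identify rows that agree on $Y$. Half-spaces in $\mathbb R^D$ have VC dimension $d$, so by the Sauer–Shelah lemma at most $(|Y|+1)^d\le2^{d(m+1)}$ rows remain. Give each of them weight 1.

We remove parts one at a time. Suppose that the number of remaining columns lies in $(is,(i+1)s]$, where $i\ge1$. We claim that some $s$ of them are split by at most a $16d^2i^{-1/D}$ fraction of the total weight.

This is trivial for $i=1$. For $i\ge2$, apply Lemma 3.1 to the remaining columns, with $M=i/2$, with $p$ uniform, and with $\nu$ proportional to the weights. Classes of size less than $s$ contain fewer than half of these columns. Some class of size at least $s$ is therefore split with probability at most $2\cdot4d^2(i/2)^{-1/D}\le16d^2i^{-1/D}$. Any $s$ of its members will do.

Remove this part and double the weight of every row that splits it. When at most $s$ columns remain, they form the last part. Since $\sum_{i\le2^k}i^{-1/D}\le2\cdot2^{\kappa k}$, the final total weight is at most $2^{d(m+1)}\exp(32d^22^{\kappa k})$. Each row consequently splits at most
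$$1+d(m+1)+47d^22^{\kappa k}$$
parts. The lemma follows because $m+1\le3\cdot2^{m/4}\le d\,2^{\kappa k}$. □

### 3.2 Searching the partition tree

We now prove that $R(f)\le\kappa n+O(\log n)$. If $d>n$, then $n\le\kappa n+1$ and Bob can send his input. Assume that $d\le n$.

**The tree.** Define
$$n_0=n,\qquad k_j=\lceil\kappa n_{j-1}\rceil,\qquad n_j=n_{j-1}-k_j=\lfloor n_{j-1}/D\rfloor.$$
Let $J$ be the first index with $n_J=0$. Then $J\le1+\log n/\log D$.

The root is the set of all columns. The children of a node at depth $j-1$ are the parts given by Lemma 3.2 with $m=n_{j-1}$ and $k=k_j$. A node at depth $j$ has at most $2^{n_j}$ columns, so the nodes at depth $J$ are singletons. Let $Y_j$ be the node at depth $j$ that contains Bob's input.

**Names and tags.** Put $w=\lceil\log(1000d^2)\rceil$ and $\ell_j=\lceil\kappa k_j\rceil+w$. For each node at depth $j-1$ independently, the public coins choose a uniformly random injection from its children to $\{0,1\}^{k_j+w}$. The image of a child is its *name*, and the first $\ell_j$ bits of the name are its *tag*. Two distinct nodes at depth $j$ have equal tags with probability at most $2^{-\ell_j}$.

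**The protocol.** Alice starts with a list $\mathcal L_0$ containing only the root. Round $j$ has three steps.

1. Bob sends the tag of $Y_j$.
2. Alice forms $\mathcal L_j$ from those children of members of $\mathcal L_{j-1}$ that have this tag and are split by her row. She announces whether $\mathcal L_j$ is empty.
3. If it is empty, Bob sends the rest of the name of $Y_j$. Alice takes the first member of $\mathcal L_{j-1}$, finds its child with that name, and announces the value of her row on that child. She answers arbitrarily if there is no such child. The protocol then ends.

Singletons are never split, so the protocol ends by round $J$.

**Correctness.** Fix the inputs, and regard the lists as defined for all $j\le J$ even if the protocol has stopped. Let $Z_j$ be the number of members of $\mathcal L_j$ other than $Y_j$.

The tags at depth $j$ are independent of $\mathcal L_{j-1}$. By Lemma 3.2, each member of $\mathcal L_{j-1}$ therefore contributes at most $50d^22^{\kappa k_j}2^{-\ell_j}\le1/20$ to $Z_j$ in expectation. Thus
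$$\mathbb EZ_j\le\frac{1+\mathbb EZ_{j-1}}{20},\qquad\text{and so}\qquad\mathbb EZ_j\le\frac1{19}\quad\text{for all }j.$$

Let $j^*\ge1$ be the first index for which Alice's row does not split $Y_{j^*}$. This index does not depend on the coins. For $j<j^*$ we have $Y_j\in\mathcal L_j$, so the protocol reaches round $j^*$. With probability at least $17/19$, both $Z_{j^*-1}$ and $Z_{j^*}$ vanish. In that event $\mathcal L_{j^*-1}=\{Y_{j^*-1}\}$ and $\mathcal L_{j^*}$ is empty. Alice then recovers $Y_{j^*}$ and answers correctly.

**Cost.** If the protocol ends in round $j$, the number of bits sent is at most
$$\sum_{i<j}\ell_i+(k_j+w)+j+2\le\kappa(n-n_{j-1})+\kappa n_{j-1}+J(w+2)+2.$$
Since $w\lesssim\log D$ and $D\le n$, this is $\kappa n+O(\log n)$. This completes the proof of Theorem 1.9(1). □

## 4 The matching lower bound

The matrix $F_{d,q}$ has $N'=Lq^{D-1}$ rows and columns, where $L=2Dq$. The next lemma provides a witness for its hardness. We defer its proof to Section 4.1.

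**Lemma 4.1.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. For $\alpha\ge1$ and $\tau=c_0/\alpha$, there are real $N'\times N'$ matrices $\Psi$ and $G$ such that:*

1. *Every real $\beta$ with $1\le F_{d,q}(\xi,\zeta)\,\beta\le\alpha$ satisfies $\beta\,\Psi_{\xi,\zeta}\ge G_{\xi,\zeta}$, for each entry $(\xi,\zeta)$.*
2. *The average entry of $G$ is at least $1/(20L)$.*
3. *The entries of $\Psi$ are $O(1)$, and each row and column has squared Euclidean norm $O(N'/L)$.*
4. *$\|\Psi\|\lesssim(2q/\tau)^{(D-1)/2}$. If $D\le3$, then also $\|\Psi\|\lesssim q^{(D-1)/2}$.*

By items 1 and 2 and (F1), every $\alpha$-approximation $B$ of $F_{d,q}$ satisfies
$$\gamma_2(B)\ge\frac{N'^2/(20L)}{N'\|\Psi\|}=\frac{q^{D-1}}{20\|\Psi\|}.$$
Together with item 4, this proves Theorem 1.9(2).

### 4.1 A witness without low frequencies

*Proof of Lemma 4.1.* Let $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$, and define
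$$\phi(s)=s\operatorname{sinc}^4(s/4).$$
Then $s\phi(s)\ge0$ and $|\phi(s)|\lesssim(1+|s|)^{-3}$. For $1\le|s|\le2$ we have $|\phi(s)|\ge(2/\pi)^4>1/7$.

The Fourier transform of $\operatorname{sinc}(s/4)$ is supported on $[-1/8,1/8]$, so $\widehat\phi$ is supported on $[-1/2,1/2]$. Since $\phi$ is odd and $\int|s\phi(s)|\,ds<\infty$, we also have $|\widehat\phi(\theta)|\lesssim|\theta|$.

Fix a smooth, even, compactly supported function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$. Let $K$ be the real Schwartz function with $\widehat K=\chi$. Put
$$K_\tau(s)=\tau K(\tau s),\qquad\rho=\phi*K_\tau,\qquad\psi=\phi-\rho.$$
Then $\widehat\psi(\theta)=\widehat\phi(\theta)(1-\chi(\theta/\tau))$. Therefore
$$|\widehat\psi(\theta)|\lesssim|\theta|,\qquad\text{and}\qquad\widehat\psi(\theta)=0\ \text{ unless }\ \tau\le|\theta|\le\tfrac12.\tag{4.1}$$

The deleted part $\rho$ is small. For $\tau\le1$, the decay of $K'$ gives $\sum_{j\in\mathbb Z}|K_\tau'(s-j)|\lesssim\tau$, uniformly in $s$. Using $\int\phi=0$, we get
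$$\sum_{j\in\mathbb Z}|\rho(s-j)|\le\int|\phi(u)|\sum_{j\in\mathbb Z}\big|K_\tau(s-j-u)-K_\tau(s-j)\big|\,du\lesssim\tau\int|u\phi(u)|\,du\lesssim\tau.\tag{4.2}$$

To the entry $((x,a),(y,b))$ assign the number
$$s=\frac{\langle x,y\rangle-1/2}{q}+a-b,$$
whose sign is the value of $F_{d,q}$. At this entry, set
$$\Psi=\psi(s),\qquad G=|\phi(s)|-\alpha|\rho(s)|.$$

*Item 1.* Such a $\beta$ satisfies $\beta\phi(s)\ge|\phi(s)|$ and $\beta\rho(s)\le\alpha|\rho(s)|$.

*Item 2.* Fix $x$, $y$ and $a\le L/2$. The number $z=a+(\langle x,y\rangle-1/2)/q$ lies in $(0,L-q]$. Hence $b=\lceil z\rceil+1$ belongs to $[L]$, and it gives $s\in(-2,-1]$. These entries form a $1/(2L)$ fraction of the matrix, so the average of $|\phi(s)|$ is at least $1/(14L)$. Summing over $b$ with (4.2) shows that the average of $\alpha|\rho(s)|$ is $O(c_0/L)$. Item 2 follows when $c_0$ is small enough.

*Item 3.* By (4.2) and the decay of $\phi$, we have $\sum_j|\psi(s-j)|\lesssim1$ for every $s$. This bounds the entries. It also bounds the sum of $\Psi^2$ over $b$ for fixed $x,a,y$, and there are $q^{D-1}=N'/L$ choices of $y$. Columns are treated in the same way.

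*Item 4.* For $0<|\theta|\le1/2$, let $E_\theta$ be the matrix with entries $\mathbf e(\theta\langle x,y\rangle/q)$, where $x,y\in[q]^{D-1}$. It is the $(D-1)$st tensor power of $(\mathbf e(\theta ij/q))_{i,j\in[q]}$. The numbers $\theta j/q$, for $j\in[q]$, are $|\theta|/q$-separated modulo 1. By (2.2),
$$\|E_\theta\|\le(2q/|\theta|)^{(D-1)/2}.$$

For real vectors $g$ and $h$ indexed by the rows and columns, define
$$g_\theta(x)=\sum_ag(x,a)\mathbf e(\theta a),\qquad h_\theta(y)=\sum_bh(y,b)\mathbf e(-\theta b).$$
Fourier inversion gives
$$g^{\mathsf T}\Psi h=\int_{-1/2}^{1/2}\widehat\psi(\theta)\,\mathbf e\Big(\!-\frac{\theta}{2q}\Big)\,g_\theta^{\mathsf T}E_\theta h_\theta\,d\theta.$$
By Parseval's identity, $\int_{-1/2}^{1/2}\|g_\theta\|_2^2\,d\theta=\|g\|_2^2$, and likewise for $h$. Cauchy–Schwarz and (4.1) now yield
$$\|\Psi\|\lesssim\sup_{\tau\le\theta\le1/2}\ \theta\,(2q/\theta)^{(D-1)/2}.$$
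The supremum is always at most $(2q/\tau)^{(D-1)/2}$. For $D\le3$ it is at most $2q^{(D-1)/2}$. □

### 4.2 Sampling a submatrix

We prove Theorem 1.9(3). The case $n=2$ is trivial, since $\gamma_2^\alpha\ge1$. If $d>n\ge3$, replacing $d$ by $n$ changes $2^{\kappa n}$ by a bounded factor. So assume that $3\le d\le n$.

Put $N=2^n$ and apply Lemma 4.1 with $q=\lceil2N^{1/D}/\tau\rceil$. Then
$$N^{1/D}\le L\lesssim\alpha dN^{1/D},\qquad N\le N',\qquad\ln N'\lesssim n+d\log(2\alpha)\lesssim\alpha n.$$
In particular $N/L\le N^\kappa$. By item 4,
$$\frac{N}{N'}\|\Psi\|\lesssim\frac NL\,(\tau q/2)^{-(D-1)/2}\le N^{\kappa/2}.\tag{4.3}$$

Sample $N$ rows and $N$ columns, uniformly and independently with replacement. They define an $n$-bit function $f$ of sign-rank at most $d$. Let $\Psi_1$ be the $N\times N'$ matrix of sampled rows of $\Psi$. Let $\Psi_2$ and $G_2$ be the sampled $N\times N$ submatrices of $\Psi$ and $G$.

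We apply (2.3) three times. Apply it first to the matrices $r^{\mathsf T}r$, where $r$ runs over the sampled rows of $\Psi$. By item 3,
$$\mathbb E\|\Psi_1\|^2\lesssim\frac{N}{N'}\|\Psi\|^2+\frac{N'}{L}\ln N'.$$
Next let $\lambda$ be the largest squared norm of a column of $\Psi_1$. Applying (2.3) to the diagonal parts of the same matrices gives
$$\mathbb E\lambda\lesssim N/L+\ln N'.$$
Finally, condition on the rows and apply (2.3) to the outer products of the sampled columns of $\Psi_1$. The conditional expectation of $\|\Psi_2\|^2$ is at most $2(N/N')\|\Psi_1\|^2+\lambda\ln N$. Combining these bounds with (4.3),
$$\mathbb E\|\Psi_2\|^2\lesssim N^\kappa+\frac NL\ln N'+\ln^2N'\lesssim N^\kappa\ln^2N'.$$

Let $\Gamma$ be the largest value of $\gamma_2^\alpha(f)$ over all samples. For each sample, item 1 and (F1) bound the sum of the entries of $G_2$ by $N\Gamma\|\Psi_2\|$. By item 2, the expectation of this sum is at least $N^2/(20L)$. Hence
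$$\Gamma\ge\frac{N}{20L\,\mathbb E\|\Psi_2\|}\gtrsim\frac{N^{\kappa/2}}{\alpha d\ln N'}\gtrsim\frac{N^{\kappa/2}}{(\alpha n)^2}.\qquad\square$$

## 5 Proofs of the remaining statements

*Proof of Theorem 1.2 and Corollaries 1.5 and 1.6.* For $d=2$, the upper bounds follow from [6, Section 3] and the lower bounds are trivial. Let $d\ge3$. The lower bounds follow from (2.1) and Theorem 1.9(3) with $\alpha=3$. The classical upper bound is Theorem 1.9(1). Our protocol sends $O(\log n)$ messages, each of a length known to both players. Superdense coding [2] therefore implements it with $\kappa n/2+O(\log n)$ qubits. For Corollary 1.5, take $d=2^c$ and $d=2^{c-2}$ in Theorem 1.2. □

Now fix $d\ge3$ and let $n$ be large. Choose the largest $q$ with $2Dq^D\le2^n$, and repeat rows and columns of $F_{d,q}$ to obtain an $n$-bit function $f_d$. Theorem 1.9(2) gives
$$\gamma_2^\alpha(f_d)=\Omega_{d,\alpha}(2^{\kappa n/2}),\tag{5.1}$$
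with a constant independent of $\alpha$ when $d\le4$. By (2.1), this explicit function has $R(f_d)\ge\kappa n-O_d(1)$.

*Proof of Theorem 1.3.* By (F5) and (5.1), $\mathrm m(f_4)=O(2^{-n/3})$. By (F5) and Theorem 1.9(1), every $n$-bit function of sign-rank at most 4 has margin $\Omega(2^{-n/3})$. Margin and discrepancy differ by a factor of at most 8. □

*Proof of Corollary 1.7.* For the lower bound, apply (2.1) and (5.1) to $f_4$ with $\alpha=1/(2\epsilon)$.

For the upper bound, start with a protocol of error $1/3$ and cost $c\le2n/3+O(\log n)$, padded so that it always sends $c$ bits. This suffices when $\epsilon>1/12$. Otherwise stop it $k$ bits early, where
$$k=\min\big\{c,\ \lfloor2\log(1/(12\epsilon))\rfloor\big\}.$$
Given the coins and the transcript so far, the eventual output is a sign matrix $H$ of rank at most $2^k$ on a rectangle. By (F2) and (F3), $2^{-k/2-1}H$ is a convex combination of rank-one sign matrices. The players sample one of these publicly and evaluate it with two bits.

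This multiplies the expected output by exactly $2^{-k/2-1}$. The new protocol has cost $c-k+2$ and succeeds with probability at least $1/2+2^{-k/2}/12\ge1/2+\epsilon$. □

*Proof of Corollary 1.8.* By (F2), $\mathbf{rk}^\alpha(f)\ge(\gamma_2^\alpha(f)/\alpha)^2$, so (5.1) gives the lower bound. For the upper bound, combine Theorem 1.9(1) with (F4) for $\delta=(\alpha-1)/(\alpha+1)$, and divide the resulting matrix by $1-\delta$. □

## References

[1] M. Ahmed, T.-M. Cheung, H. Hatami, and K. Sareen: Communication complexity and discrepancy of halfplanes. In *Proc. 40th SoCG*, pp. 5:1–17, 2024.

[2] C. H. Bennett and S. J. Wiesner: Communication via one- and two-particle operators on Einstein–Podolsky–Rosen states. *Phys. Rev. Lett.*, 69:2881–2884, 1992.

[3] B. Chazelle, J. Matoušek, and M. Sharir: An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.*, 13:363–381, 1995.

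[4] B. Chazelle and E. Welzl: Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4:467–489, 1989.

[5] K. L. Clarkson: A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 17(4):830–847, 1988.

[6] H. Hatami, K. Hosseini, and S. Lovett: Sign-rank vs. discrepancy. *Theory of Computing*, 18(19):1–22, 2022.

[7] L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty: Communication complexity of universal features, 2026. arXiv:2610.27402.

[8] T. Lee and A. Shraibman: Lower bounds in communication complexity. *Found. Trends Theor. Comput. Sci.*, 3(4), 2009.

[9] N. Linial and A. Shraibman: Learning complexity vs. communication complexity. *Combin. Probab. Comput.*, 18(1–2):227–245, 2009.

[10] N. Linial and A. Shraibman: Lower bounds in communication complexity based on factorization norms. *Random Structures Algorithms*, 34(3):368–394, 2009.

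[11] J. Matoušek: Efficient partition trees. *Discrete Comput. Geom.*, 8:315–334, 1992.

[12] J. Matoušek: Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 13:593–601, 1995.

[13] J. Matoušek, A. Nikolov, and K. Talwar: Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020(3):751–780, 2020.

[14] H. L. Montgomery and R. C. Vaughan: The large sieve. *Mathematika*, 20:119–134, 1973.

[15] I. Newman: Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 39(2):67–71, 1991.

[16] N. Nisan: The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, vol. 1, pp. 301–315, 1993.

[17] R. Paturi and J. Simon: Probabilistic communication complexity. *J. Comput. System Sci.*, 33(1):106–123, 1986.

[18] R. Seidel: Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, pp. 37–67. Springer, 1993.

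[19] A. A. Sherstov: The hardest halfspace. *Comput. Complexity*, 30(2):11, 2021.

[20] J. A. Tropp: An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8(1–2):1–230, 2015.

[21] E. Viola: The communication complexity of addition. *Combinatorica*, 35(6):703–747, 2015.
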